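\documentclass[12pt]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\hH}{\widehat H}
\newcommand{\hZ}{\widehat Z}
\newcommand{\KL}[2]{\operatorname{KL}(#1\,\|\,#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\softmax}{\operatorname{softmax}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cut}{\operatorname{cut}}

\title{Exact Bayesian Inversion of Transformers:\\
A Polynomial-Time Update Kernel and Its Limits}
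\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transformer, read as a Markov kernel from hidden tokens to observed ones, has
a posterior whose normalizer is a sum over exponentially many sequences. We
determine how hard it is to sample this posterior. Fix the depth $L$, the
vocabulary and a bound on the weight norms, and let the width and the length
$n$ grow. Suppose that the activation has a Lipschitz derivative, as GELU and
SiLU do, and that a constant fraction of the sequence is a bidirectional or an
observed prefix. Then the posterior given any set of tokens can be sampled
exactly in expected polynomial time, the evidence has a fully polynomial
randomized approximation scheme, and a deterministic algorithm finds a Markov
chain within $O(\log n)$ nats of the posterior. The weights need not be small
and the observation need not be typical. Neither hypothesis can be dropped.
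With ReLU, sampling is NP-hard for a single layer. With a smooth activation and
a purely causal mask, the complexity is $\exp((\log n)^{\Theta(L)})$, where the
upper bound is unconditional and the lower bound assumes the randomized
exponential time hypothesis.
\end{abstract}

\noindent\textbf{Area of research:} Bayesian Inference, Transformer Theory,
Sampling Algorithms, Computational Complexity.

\section{Introduction}

Many uses of a transformer~\cite{vaswani} call for a posterior. Examples are
recovering a prompt from a response, filling in missing text, and generating
text with a prescribed ending. Yang~\cite{yang} treats a stack of transformer
blocks as a likelihood kernel and shows that an update kernel equals the
posterior once it satisfies the Bayes joint law. That paper does not construct
such a kernel from the weights, and it asks for conjugate structure that would
make updating efficient. The obstacle is the evidence in Bayes' formula, which
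is \#P-hard to compute for general autoregressive models~\cite{pachet}.

This paper constructs the update kernel for softmax transformers of any fixed
depth and any fixed norm bound, and determines its cost. There are three
results.

First, smooth transformers can be inverted exactly
(Theorem~\ref{thm:main}). Let $\bar p$ be the length of the bidirectional or
observed prefix and put $\kappa=1+\log(n/\bar p)$. For every observation, the
posterior can be sampled with no error in expected time
\[
n^{C\kappa^{cL}}\cdot\operatorname{poly}(\text{width}),
\]
where $c$ is absolute and $C$ depends on neither the length nor the width. This
is polynomial for encoders, and for language models whose prompt is a constant
fraction of the text. The reason is an approximate conjugacy: the posterior is
within $C\kappa^{cL}\log n$ nats of a first-order Markov chain on the tokens.
We find this chain although the variational problem is not convex.

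Second, smoothness is essential (Theorem~\ref{thm:relu}). With ReLU in place of
GELU, even approximate sampling is NP-hard, for one layer with uniform attention
and weight matrices of norm at most one.

Third, under a causal mask the cost depends on depth in the way the upper bound
suggests (Theorem~\ref{thm:causal}). Here the bound above is
$\exp((\log n)^{O(L)})$, and under the randomized exponential time hypothesis
infilling requires time $\exp((\log n)^{\Omega(L)})$.

The algorithm has four steps. Backpropagation turns a guess for the posterior
marginals into a new Markov chain, and so into a new guess. Because attention
averages, this map sends a ball into a small number of balls of half the radius,
so its approximate fixed points can be listed. An exchangeable-pair argument
shows that a posterior sample yields an approximate fixed point, and that the
best entry of the list estimates the evidence to within a factor
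$n^{C\kappa^{cL}}$. A random walk of Sinclair and Jerrum~\cite{sj} then turns
these rough estimates into exact samples.

Section~2 sets up the model. Section~3 proves the theorems level by level.
Section~4 describes their scope, and Section~5 discusses earlier work and open
problems.

\section{Mathematical Framework}

We write $[n]=\{1,\dots,n\}$. The Euclidean norm of a vector attached to one
position is $|\cdot|$, and that of an array over all positions is $\|\cdot\|$.
Algorithms use exact real arithmetic and comparisons, evaluate $\exp$, $\log$,
square roots, the activation and its derivative, and flip coins of given bias,
all at unit cost.

\subsection{Bounded Transformers}

Fix an activation $\sigma:\R\to\R$ with $\sigma(0)=0$. Call it \emph{smooth} if
it has a Lipschitz derivative. GELU, SiLU, $\tanh$ and squared ReLU are smooth.

A map between Euclidean spaces is \emph{$B$-bounded} if it is computed by at
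most $B$ vector operations of the following kinds: an affine map $Wu+u_0$ with
$\|W\|_{\rm op},|u_0|\le B$; concatenation; coordinatewise $\sigma$;
coordinatewise product; inner product; and normalization
$u/\sqrt{\epsilon+|u|^2}$ with $\epsilon\ge1/B$.

\begin{definition}[Bounded Transformer]\label{def:transformer}
Let $\Sigma$ be a vocabulary of size $q\ge2$, let $n\ge2$, and let $p\in[n]$.
Position $t$ attends to $N(t)=[\max(t,p)]$. A \emph{$B$-bounded transformer of
depth $L\ge1$} maps $x\in\Sigma^n$ to the states
\begin{align*}
h_t^0&=\mathsf E_t(x_t),\qquad
h_t^{l+1}=\mathsf R_t^l\bigl(h_t^l,z_{t,1}^l,z_{t,2}^l,\dots\bigr)
\quad(0\le l<L),\\
z_{t,k}^l&=
\frac{\sum_{s\in N(t)}\exp\bigl(\mathsf S_{ts}^{l,k}(h_t^l,h_s^l)\bigr)\,
\mathsf V_s^{l,k}(h_s^l)}
{\sum_{s\in N(t)}\exp\bigl(\mathsf S_{ts}^{l,k}(h_t^l,h_s^l)\bigr)} .
\end{align*}
There are at most $B$ heads $k$, the embeddings satisfy $|\mathsf E_t(a)|\le B$,
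and the score, value and residual/MLP maps $\mathsf S,\mathsf V,\mathsf R$ are
$B$-bounded. The \emph{width} $d$ is the largest dimension that occurs.
\end{definition}

The case $p=n$ is an encoder and the case $p=1$ is a causal decoder. The maps
may depend on the positions. The definition therefore covers residual
connections, layer normalization, gated MLPs, rotary embeddings and bounded
positional biases.

\subsection{Prior, Likelihood and Posterior}

\begin{definition}[Transformer Process]\label{def:process}
For some $p'\in\{p,\dots,n\}$, the tokens $x_1,\dots,x_{p'}$ are independent
with arbitrary laws. For $p'\le t<n$, the token $x_{t+1}$ is drawn from
$\softmax(\mathsf U_t(h_t^L))$. Given $x$, each position independently emits a
label in $\Sigma$ from $\softmax(\mathsf O_t(h_t^L))$. The maps
$\mathsf U_t,\mathsf O_t$ are $B$-bounded. An \emph{observation} $o$ gives the
values of a chosen set of tokens and labels, and has positive probability.
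\end{definition}

Let $\theta$ be the list of unobserved tokens. Its marginal law is the prior,
and the law of $o$ given $\theta$ is the likelihood. On these finite spaces,
the Bayes joint law of~\cite{yang} for an update kernel $u$ reads
\begin{equation}\label{eq:joint}
\Pr(o)\,u(\theta\mid o)=\Pr(\theta)\Pr(o\mid\theta).
\end{equation}
Taking $p=n$ and observing the labels gives a multilayer likelihood as
in~\cite{yang}. Observing the tokens after $p'$ gives prompt inversion.
Observing an arbitrary set of tokens gives infilling.

Fix $\star\in\Sigma$ and put $x_{n+1}=\star$. The posterior on $\Sigma^n$ has
the form
\begin{equation}\label{eq:gibbs}
\mu(x)=\frac{\pi(x)e^{H(x)}}{Z},\qquad
H(x)=\sum_{t=1}^n g_t\bigl(x_{t+1},h_t^L(x)\bigr).
\end{equation}
Here $\pi=\bigotimes_t\pi_t$ is a product probability measure. The factor
$\pi_t$ is a point mass if $x_t$ is observed. Otherwise it is the given law for
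$t\le p'$ and the uniform law for $t>p'$. The function $g_t$ collects the
log-probability of the next token, if $p'\le t<n$, and that of the label at $t$,
if it is observed. The evidence $\Pr(o)$ is $Z$ times an explicit constant. Let
$\Omega$ be the support of $\pi$.

Let $\bar p$ be the larger of $p$ and the length of the longest fully observed
initial segment of $x$. Define
\[
\kappa=1+\log\frac n{\bar p},\qquad
w_t=\max(t,\bar p)^{-1/2},\qquad
A_{ts}=\frac1{\max(t,s,\bar p)} .
\]
Then $w_t\le1$, and
\begin{equation}\label{eq:A}
A_{ts}=A_{st}\le w_tw_s,\qquad
\sum_sA_{ts}\le\sum_sw_s^2\le\kappa,\qquad
w_t\le(1+|t-s|)^{1/2}w_s .
\end{equation}

\subsection{Averaging Networks}

We extend $H$ from sequences to marginals of adjacent pairs. Let
$\cY=\Sigma^2$ and $y_t=(x_t,x_{t+1})$. A \emph{site} is a pair
$i=(t,y)\in[n]\times\cY$. For sites $i,j$ at positions $t,s$, put
$A_{ij}=A_{ts}$ and $w_i=w_t$. Let $\cM\subset\R^{[n]\times\cY}$ be the set of
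arrays $m$ whose blocks $m_t$ are probability vectors on $\cY$. Let
$\delta(x)\in\cM$ have the point mass at $y_t$ as its block $t$.

\begin{definition}[Averaging Network and Smooth Energy]\label{def:network}
An \emph{averaging network} with constant $K\ge1$ has fixed initial states
$h_i^0$ and computes, from an input $m$,
\begin{equation}\label{eq:network}
z_i^l=\sum_jA_{ij}m_j\,G_{ij}^l(h_i^l,h_j^l),\qquad
h_i^{l+1}=F_i^l(h_i^l,z_i^l).
\end{equation}
All $F_i^l,G_{ij}^l$ are globally $K$-Lipschitz, and $|G_{ij}^l|\le K$.

A \emph{smooth energy} of depth $L$ is a function
$\hH(m)=\sum_im_i\,g_i(h_i^L(m))$, built on such a network, with the following
further properties.
\begin{itemize}[leftmargin=*]
\item Each $g_i$ is $K$-Lipschitz with $|g_i|\le K$.
\item All of $F_i^l,G_{ij}^l,g_i$ have $K$-Lipschitz derivatives.
\item The maps $F_i^l,G_{ij}^l$ depend on the sites only through their
positions, and the initial state of the site $(t,(a,b))$ does not depend on $b$.
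\end{itemize}
\end{definition}

\noindent\textbf{Constants.} The letter $C$ denotes constants that depend only
on $K,L,q$. The letter $\Gamma$ denotes quantities of the form $C\kappa^{cL}$
with $c$ an absolute constant. Both may change from line to line.

\subsection{Tilted Markov Chains}

Under $\mu$, the token $x_{t+1}$ can depend strongly on $x_t$. We therefore
approximate $\mu$ by Markov chains and not by product measures.

\begin{definition}[Tilted Chain and Free Energy]
Let $\cF$ be the convex set of \emph{fields} $f\in\R^{[n]\times\cY}$ with
$|f_t(a,b)-f_t(a,\star)|\le2K$ for all $t,a,b$. For $f\in\cF$ put
\[
\nu_f(x)=\pi(x)\,e^{\ip{f}{\delta(x)}-\Lambda(f)},\qquad
M(f)=\nabla\Lambda(f)=\E_{\nu_f}\delta(X)\in\cM,
\]
where $\Lambda(f)$ is the normalizing constant. The \emph{free energy} of $f$ is
\[
\Psi(f)=\hH(M(f))-\KL{\nu_f}{\pi},\qquad\text{where}\quad
\KL{\nu_f}{\pi}=\ip f{M(f)}-\Lambda(f).
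\]
\end{definition}

The law $\nu_f$ is an inhomogeneous Markov chain. The forward--backward
recursion computes $\Lambda(f)$ and $M(f)$ in $O(nq^2)$ operations.

\section{Core Theorems}

\subsection{Network Level: Covering the Gradient}

\begin{lemma}[Transformers Give Smooth Energies]\label{lem:energy}
Let $\sigma$ be smooth. For every posterior~\eqref{eq:gibbs} there is a smooth
energy $\hH$ of depth $L$, with $K$ depending only on $L,B,q,\sigma$, such that
$H(x)=\hH(\delta(x))$ on $\Omega$. Its maps and their derivatives can be
evaluated in time $\operatorname{poly}(n,d)$.
\end{lemma}

\begin{proof}
Consider one of the allowed vector operations on a ball. Its value, its
derivative and the Lipschitz constant of its derivative are bounded in terms of
the radius, $B$ and $\sigma$, whatever the dimension. For coordinatewise
$\sigma$, this holds because $\sigma(0)=0$ and the derivative is the diagonal
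matrix with entries $\sigma'(u_k)$. The two products are bilinear maps of norm
at most one. A head is a convex combination of values, so by induction all
states, scores and values have norm bounded in terms of $L,B,\sigma$.

If $t>\bar p$ or $\bar p=p$, then $A_{ts}=1/|N(t)|$ for $s\in N(t)$. Let
$G_{ts}^l$ list the pairs $(e^{\mathsf S}\mathsf V,e^{\mathsf S})$ of all heads
when $s\in N(t)$, and let it be zero otherwise. Let $F_t^l$ form the quotients
and apply $\mathsf R_t^l$. In the remaining case $t\le\bar p$ and $\bar p>p$, so
the states at $t$ are the same for all $x\in\Omega$. We then take $G_{ts}^l=0$
and $F_t^l$ constant. For $i=(t,(a,b))$ put $h_i^0=\mathsf E_t(a)$ and
$g_i=g_t(b,\cdot)$. At the input $\delta(x)$, the site $(t,y_t)$ has the states
$h_t^l(x)$, which gives $H(x)=\hH(\delta(x))$.

It remains to make the bounds global. The denominators lie in a fixed compact
subinterval of $(0,\infty)$. Replace the reciprocal by a function that agrees
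with it there and is bounded together with two derivatives. Then precompose each
map with $u\mapsto u\,\chi(|u|^2/\varrho^2)$. Here $\varrho$ bounds all arguments
that occur, and $\chi$ is a piecewise polynomial $C^2$ cutoff equal to $1$ on
$[0,1]$ and to $0$ on $[4,\infty)$.
\end{proof}

Until Theorem~\ref{thm:main}, $\hH$ is any smooth energy, $\pi$ is any product
probability measure, and $\mu\propto\pi e^{H}$ with $H=\hH\circ\delta$. Put
$\phi=\nabla\hH$.

\begin{lemma}[Backpropagation Is an Averaging Network]\label{lem:backprop}
There is an averaging network of depth $2L+1$ and constant $C$ such that, for
$m\in\cM$, the number $\phi_i(m)$ is a fixed factor of size at most $\Gamma$
times a coordinate of the final state at $i$. Moreover $|\phi_i(m)|\le\Gamma$
and $\phi(m)\in\cF$.
\end{lemma}

\begin{proof}
Put $v_i^L=\nabla g_i(h_i^L)$. For $l=L-1,\dots,0$, with all maps evaluated at
the arguments of layer $l$, define $r_i=(\partial_2F_i)^\top v_i^{l+1}$ and
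\begin{align*}
v_i^l&=(\partial_1F_i)^\top v_i^{l+1}
+\sum_jA_{ij}m_j\bigl[(\partial_1G_{ij})^\top r_i+(\partial_2G_{ji})^\top r_j\bigr],\\
\alpha_i^l&=\sum_jA_{ij}m_j\,\ip{r_j}{G_{ji}(h_j^l,h_i^l)} .
\end{align*}
Differentiating~\eqref{eq:network} and using the symmetry of $A$ gives
\[
\sum_im_i\ip{v_i^{l+1}}{dh_i^{l+1}}
=\sum_im_i\ip{v_i^l}{dh_i^l}+\sum_i\alpha_i^l\,dm_i .
\]
Since $dh^0=0$, we obtain $\phi_i=g_i(h_i^L)+\sum_l\alpha_i^l$. For
$i=(t,(a,b))$, the term $\alpha_i^l$ does not depend on $b$. Together with
$|g_i|\le K$, this gives $\phi(m)\in\cF$.

Let $\omega=3K^2\kappa$. By~\eqref{eq:A},
$\max_i|v_i^l|\le\omega\max_i|v_i^{l+1}|$. So the vectors
$\bar v_i^l=v_i^l/(K\omega^{L-l})$ have norm at most one, and
$|\phi_i|\le\Gamma$.

The new network first runs the $L$ forward layers and stores all
$h_i^l,z_i^l$. One more layer computes $\bar v_i^L$ and sets an accumulator to
$g_i(h_i^L)/(K\omega^L)$. Each of the last $L$ layers computes $\bar v_i^l$ and
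adds $\alpha_i^l/(K\omega^L)$ to the accumulator. In the rescaled variables
these are the two formulas above with extra factors $\omega^{-1}$ and
$\omega^{-l-1}$, both at most one. We project each $\bar v$ onto the unit ball
before using it, which changes nothing for $m\in\cM$. Every product in the
formulas is then a product of bounded Lipschitz maps, with bounds that depend
only on $K$. The final accumulator is $\phi_i/(K\omega^L)$.
\end{proof}

From now on, $h_i^l(m)$, $F_i^l$ and $G_{ij}^l$ refer to this \emph{gradient
network}.

\begin{lemma}[Stability]\label{lem:stability}
Let $m,m'\in\cM$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Both $|h_i^l(m)-h_i^l(m')|$ and $|\phi_i(m)-\phi_i(m')|$ are at most
$\Gamma w_i\sum_sw_s|m_s-m_s'|$. In particular,
$\|\phi(m)-\phi(m')\|\le\Gamma\|m-m'\|$.
\item Suppose that $\tilde h^0=h^0$ and
\[
\tilde h_i^{l+1}=F_i^l\Bigl(\tilde h_i^l,\
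\sum_jA_{ij}m_jG_{ij}^l(\tilde h_i^l,\tilde h_j^l)+\varepsilon_i^l\Bigr).
\]
Let $\tilde\phi$ be read from the final states as in Lemma~\ref{lem:backprop}.
Then $\|\tilde\phi-\phi(m)\|\le\Gamma\sum_l\|\varepsilon^l\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\Delta=\sum_sw_s|m_s-m_s'|$. Suppose that the states at layer $l$
differ by at most $aw_i\Delta$ at every site $i$. By~\eqref{eq:A}, the averages
differ by at most
\[
C\sum_jA_{ij}|m_j-m_j'|+C\sum_jA_{ij}m_j\,a(w_i+w_j)\Delta
\le C(1+\kappa a)\,w_i\Delta .
\]
So each layer replaces $a$ by $C(1+\kappa a)$, and initially $a=0$. The last
claim follows from the Cauchy--Schwarz inequality.

(b) The matrix $(A_{ij}m_j)$ has row sums at most $\kappa$ and Frobenius norm at
most $C\kappa$. Hence
$\|\tilde h^{l+1}-h^{l+1}(m)\|\le C\kappa\|\tilde h^l-h^l(m)\|+C\|\varepsilon^l\|$,
and we iterate.
\end{proof}

The size of the list in the next lemma does not depend on the radius or on the
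width. It depends on $n$ only through $\kappa$.

\begin{lemma}[Refinement]\label{lem:refine}
Given $m\in\cM$, $r>0$ and $\eta\in(0,1]$, one can compute at most
$\exp(\Gamma/\eta^5)$ fields in $\cF$ with the following property. For every
$m'\in\cM$ with $\|m'-m\|\le r$, one of them is within $\eta r$ of $\phi(m')$.
The algorithm is deterministic and takes time
$\exp(\Gamma/\eta^5)\operatorname{poly}(n,d)$.
\end{lemma}

\begin{proof}
Let $\eta'\in(0,1]$ be chosen below. We build a tree of candidate states, one
layer at a time, starting from $h^0$. For a candidate $\tilde h^l$, consider the
linear map
\[
\cA v=\Bigl(\sum_jA_{ij}v_j\,G_{ij}^l(\tilde h_i^l,\tilde h_j^l)\Bigr)_i .
\]
By~\eqref{eq:A}, its Frobenius norm is at most $\tau:=C\kappa$.

We first find a subspace $V$ of dimension at most
$k=\lceil(\tau/\eta')^4\rceil$ such that $\|\cA v\|\le\eta'\|v\|$ for
$v\perp V$. Start with $Q=\cA^\top\cA$, whose trace is at most $\tau^2$. While
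$\|Q\|_F>\eta'^2$, choose a nonzero column $Q_j$ that maximizes
$\|Q_j\|^2/Q_{jj}$, and subtract $Q_jQ_j^\top/Q_{jj}$ from $Q$. This Cholesky
step keeps $Q$ positive semidefinite. It lowers the trace by
$\|Q_j\|^2/Q_{jj}\ge\|Q\|_F^2/\operatorname{tr}Q>\eta'^4/\tau^2$, so there are
at most $k$ steps. Let $V$ be the span of the chosen columns. For $v\perp V$,
the final $Q$ satisfies $\|\cA v\|^2=v^\top Qv\le\eta'^2\|v\|^2$.

In an orthonormal basis of $V$, take the grid with spacing
$\eta'r/(\tau\sqrt k)$ and coordinates in $[-r,r]$. It has at most
$\exp(C(\tau/\eta')^5)$ points. For each grid point $v$, create the child
\[
\tilde h_i^{l+1}=F_i^l\bigl(\tilde h_i^l,(\cA(m+v))_i\bigr).
\]

Now fix $m'$. Some grid point $v$ is within $\eta'r/\tau$ of the projection of
$m'-m$ onto $V$, and for this point $\|\cA(m+v)-\cA m'\|\le2\eta'r$. Follow such
a child at every layer. By Lemma~\ref{lem:stability}(b), applied at $m'$, the
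leaf reached satisfies $\|\tilde\phi-\phi(m')\|\le\Gamma\eta'r$.

Finally, at every leaf, clip $\tilde\phi_t(a,b)$ to the interval
$\tilde\phi_t(a,\star)+[-2K,2K]$. This is a $C$-Lipschitz map onto $\cF$ that
fixes $\phi(m')$. The choice $\eta'=\eta/\Gamma$ proves the lemma.
\end{proof}

\subsection{Chain Level: Listing the Self-Consistent Fields}

For an interval $I\subset[n]$ and $x\in\Omega$, the superscript $I,x$ on a
measure means conditioning on agreement with $x$ outside $I$.

\begin{lemma}[Decay of Correlations]\label{lem:decay}
Let $\gamma=1-e^{-8K}$, $f,f'\in\cF$ and $x,x'\in\Omega$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If an interval $J\subset I$ has distance at least $\ell$ from
$[n]\setminus I$, then the laws of $X_J$ under $\nu_f^{I,x}$ and $\nu_f^{I,x'}$
are within $C\gamma^\ell$ in total variation.
\item Under $\nu_f^{I,x}$, any coordinate of $\delta_s(X)$ and any coordinate of
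$\delta_t(X)$ have covariance at most $C\gamma^{|s-t|}$ in absolute value.
\item $\|M(f)-M(f')\|\le C\|f-f'\|$ and $\KL{\nu_f}{\nu_{f'}}\le C\|f-f'\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Conditioning replaces some $\pi_t$ by point masses, so $\nu_f^{I,x}$ is a Markov
chain. Its transition from $a$ at time $t$ to $b$ is proportional to
$\exp(f_t(a,b)-f_t(a,\star))\,c_t(b)$, where $c_t$ does not depend on the tokens
at times up to $t$. Hence $P_t(b\mid a)\ge e^{-8K}P_t(b\mid a')$ for all $a,a'$.
Two copies can therefore be coupled to merge with probability at least $e^{-8K}$
at each step. This proves (b). The transition of the reversed chain from $b$ to
$a$ is proportional to $\exp(f_t(a,b)-f_t(a,\star))\,c_t'(a)$, so the same
coupling works from right to left. Changing the two neighbours of $I$ one at a
time proves (a).

By (b) with $I=[n]$, the covariance matrix $\nabla^2\Lambda$ has operator norm
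at most $C$ on the convex set $\cF$. This gives (c), because $M=\nabla\Lambda$
and $\KL{\nu_f}{\nu_{f'}}=\Lambda(f')-\Lambda(f)-\ip{f'-f}{M(f)}$.
\end{proof}

\begin{proposition}[A Short List]\label{prop:list}
In deterministic time $n^{\Gamma}\operatorname{poly}(d)$ one can compute a set
$\cL\subset\cF$ with $\log|\cL|\le\Gamma\log n$ such that every $f\in\phi(\cM)$
satisfies
\[
\dist(f,\cL)\le\max\bigl\{1,\ 4\|f-\phi(M(f))\|\bigr\}.
\]
\end{proposition}

\begin{proof}
Let $r_0=\Gamma\sqrt n$ bound the norms of the fields in $\phi(\cM)$. Put
$r_k=2^{-k}r_0$ and $\cL_0=\{0\}$. Let $C_1\ge1$ be a Lipschitz constant of $M$
on $\cF$. For each $f'\in\cL_k$, apply Lemma~\ref{lem:refine} with centre
$M(f')$, radius $C_1r_k$ and $\eta=1/(4C_1)$. Let $\cL_{k+1}$ be the union of
the outputs. Stop at the first $k$ with $r_k\le1$, and let $\cL$ be the union of
all the $\cL_k$. There are at most $\Gamma\log n$ rounds, and each multiplies
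the size by at most $e^\Gamma$.

Fix $f\in\phi(\cM)$ and put $\rho=\|f-\phi(M(f))\|$. We have
$\dist(f,\cL_0)\le r_0$. If $\dist(f,\cL_k)\le r_k$, then
$\dist(\phi(M(f)),\cL_{k+1})\le r_k/4$. If also $r_k\ge4\rho$, it follows that
$\dist(f,\cL_{k+1})\le r_{k+1}$. The induction therefore continues until
$r_k<4\rho$ or $r_k\le1$.
\end{proof}

\subsection{Posterior Level: Samples Are Nearly Self-Consistent}

We treat two cases together.
\begin{itemize}[leftmargin=*]
\item In the \emph{posterior case}, $X\sim\mu$ and $f^x=\phi(\delta(x))$.
\item In the \emph{chain case}, $X\sim\nu_f$ for a fixed $f\in\cF$, and $f^x=f$
for all $x$.
\end{itemize}
In both cases put $m^x=M(f^x)$ and $\xi(x)=\delta(x)-m^x$. For $s\in[n]$ and
$\ell\ge1$, let $I_\ell=I_\ell(s)=[s-\ell,s+\ell]\cap[n]$. Let $X^{s,\ell}$ be
obtained from $X$ by resampling the tokens in $I_\ell$ from their conditional
law. It has the same law as $X$.

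Suppose that $x,x'\in\Omega$ agree outside $I_\ell(s)$. Then $\delta_t(x)$ and
$\delta_t(x')$ differ only when $|t-s|\le\ell+1$. By~\eqref{eq:A}, the weights
$w_t$ of these positions sum to at most $C\ell^2w_s$.
Lemmas~\ref{lem:stability}(a) and~\ref{lem:decay}(c), with the Cauchy--Schwarz
inequality, give in turn
\begin{equation}\label{eq:local}
\begin{aligned}
\sum_tw_t|\delta_t(x)-\delta_t(x')|&\le C\ell^2w_s, &
|f_t^x-f_t^{x'}|&\le\Gamma\ell^2w_sw_t,\\
\|f^x-f^{x'}\|&\le\Gamma\ell^2w_s, &
\sum_tw_t|m_t^x-m_t^{x'}|&\le\Gamma\ell^2w_s .
\end{aligned}
\end{equation}

\begin{lemma}[Integration by Parts]\label{lem:stein}
In both cases, for every $s$ and every $U:\Omega\to\R^{\cY}$,
\[
\bigl|\E\ip{\xi_s(X)}{U(X)}\bigr|\le
C\sum_{\ell=1}^n\gamma^{\ell/2}\,\E\bigl|U(X)-U(X^{s,\ell})\bigr|
+\Gamma w_s^2\,\E|U(X)| .
\]
\end{lemma}

\begin{proof}
For $f\in\cF$ let $P_\ell(x;f)$ be the mean of $\delta_s$ under
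$\nu_f^{I_\ell,x}$, and let $P_0(x;f)=\delta_s(x)$. Put
$D_\ell=P_{\ell-1}-P_\ell$. Since $I_n=[n]$, we have
$\xi_s(x)=\sum_{\ell=1}^nD_\ell(x;f^x)$. The differences have three properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $D_\ell(\cdot\,;f)$ has mean zero under $\nu_f^{I_\ell,x}$.
\item $|D_\ell(x;f)|\le C\gamma^\ell$.
\item $|D_\ell(x;f)-D_\ell(x;f')|\le
C\gamma^{\ell/2}\sum_{|t-s|\le\ell+1}|f_t-f_t'|$ for $f,f'\in\cF$.
\end{enumerate}
Property (i) is the tower rule. Property (ii) follows from
Lemma~\ref{lem:decay}(a), because $\nu_f^{I_\ell,x}$ is a mixture of measures
$\nu_f^{I_{\ell-1},x'}$.

For (iii), the derivative of $P_\ell$ with respect to $f_t$ is the covariance
matrix of $\delta_s$ and $\delta_t$ under $\nu_f^{I_\ell,x}$. It is bounded, and
it vanishes for $|t-s|>\ell+1$. This settles $\ell\le4$, so let $\ell>4$. If
$|t-s|\ge\ell/2$, the covariances for $I_{\ell-1}$ and for $I_\ell$ are both at
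most $C\gamma^{\ell/2}$, by Lemma~\ref{lem:decay}(b). If $|t-s|<\ell/2$, they
differ by at most $C\gamma^{\ell/2}$, by Lemma~\ref{lem:decay}(a). Integrating
along the segment from $f$ to $f'$ gives (iii).

Let $W_\ell(x)=D_\ell(x;f^x)$, and let $\overline W_\ell$ be the conditional mean
of $W_\ell(X)$ given the tokens outside $I_\ell$. We claim that
\begin{equation}\label{eq:condmean}
|\overline W_\ell|\le\Gamma\gamma^{\ell/2}\ell^4w_s^2 .
\end{equation}
In the chain case, $\overline W_\ell=0$ by (i). In the posterior case, fix $x$
and let $x'$ agree with $x$ outside $I_\ell$. Integrating $\phi$ along the
segment from $\delta(x)$ to $\delta(x')$, and using
Lemma~\ref{lem:stability}(a), gives
\[
\bigl|H(x')-H(x)-\ip{f^x}{\delta(x')-\delta(x)}\bigr|\le\Gamma\ell^4w_s^2 .
\]
Hence $\mu^{I_\ell,x}$ and $\nu_{f^x}^{I_\ell,x}$ are within $\Gamma\ell^4w_s^2$
in total variation. By (i) and (ii), the mean of $D_\ell(\cdot\,;f^x)$ under
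$\mu^{I_\ell,x}$ is at most $\Gamma\gamma^\ell\ell^4w_s^2$ in norm. By (iii)
and~\eqref{eq:local},
$|W_\ell(x')-D_\ell(x';f^x)|\le\Gamma\gamma^{\ell/2}\ell^4w_s^2$. This
proves~\eqref{eq:condmean}.

The sequences $X$ and $X^{s,\ell}$ are independent given the tokens outside
$I_\ell$. Therefore
\[
\E\ip{W_\ell(X)}{U(X)}
=\E\ip{W_\ell(X)}{U(X)-U(X^{s,\ell})}+\E\ip{\overline W_\ell}{U(X^{s,\ell})}.
\]
Apply (ii) and~\eqref{eq:condmean}, and sum over $\ell$.
\end{proof}

\begin{proposition}[Self-Consistency]\label{prop:consistent}
In both cases,
\begin{equation}\label{eq:energy}
|\E H(X)-\E\hH(m^X)|\le\Gamma .
\end{equation}
In the posterior case, also
\begin{equation}\label{eq:fixed}
\E\|f^X-\phi(m^X)\|^2\le\Gamma .
\end{equation}
\end{proposition}

\begin{proof}
Throughout, $x$ and $x'$ agree outside $I_\ell(s)$. We have
\[
H(x)-\hH(m^x)=\sum_s\ip{\xi_s(x)}{U_s(x)},\qquad
U_s(x)=\int_0^1\phi_s\bigl(a\delta(x)+(1-a)m^x\bigr)\,da .
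\]
Here $|U_s|\le\Gamma$. By Lemma~\ref{lem:stability}(a) and~\eqref{eq:local},
$|U_s(x)-U_s(x')|\le\Gamma\ell^2w_s^2$. Lemma~\ref{lem:stein} bounds the mean of
term $s$ by $\Gamma w_s^2$. Summing over $s$ proves~\eqref{eq:energy}.

For~\eqref{eq:fixed}, view the states $\tilde h=h(\delta(x))$ as a perturbed run
at the input $m^x$, as in Lemma~\ref{lem:stability}(b). Fix a layer $l$ and a
site $i$ at position $t$. The perturbation there is
\[
\varepsilon(x)=\sum_{r\in[n]}\sum_{y\in\cY}\xi_r(x)(y)\,b_{r,y}(x),\qquad
b_{r,y}(x)=A_{tr}\,G_{i,(r,y)}^l\bigl(\tilde h_i^l,\tilde h_{(r,y)}^l\bigr).
\]
We have $|b_{r,y}|\le Cw_tw_r$. By Lemma~\ref{lem:stability}(a),
\[
|b_{r,y}(x)-b_{r,y}(x')|\le\Gamma\ell^2w_s\,A_{tr}(w_t+w_r).
\]
Since $\sum_rA_{tr}(w_t+w_r)\le2\kappa w_t$, these bounds and~\eqref{eq:local}
give $|\varepsilon(x)-\varepsilon(x')|\le\Gamma\ell^2w_sw_t$.

Now write $|\varepsilon|^2=\sum_s\ip{\xi_s}{U_s}$, this time with
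$U_s(x)(y)=\ip{\varepsilon(x)}{b_{s,y}(x)}$. Then
\[
|U_s(x)|\le Cw_t|\varepsilon(x)|,\qquad
|U_s(x)-U_s(x')|\le\Gamma\ell^2w_s^2\bigl(w_t^2+w_t|\varepsilon(x)|\bigr).
\]
Lemma~\ref{lem:stein}, summed over $s$, gives
$\E|\varepsilon|^2\le\Gamma(w_t^2+w_t\E|\varepsilon|)$. Hence
$\E|\varepsilon|^2\le\Gamma w_t^2$. Sum over sites and layers, and apply
Lemma~\ref{lem:stability}(b).
\end{proof}

\subsection{Evidence Level: Markov Chains Are Almost Conjugate}

\begin{theorem}[Logarithmic Variational Gap]\label{thm:variational}
Let $f^*$ maximize $\Psi$ over the list $\cL$ of Proposition~\ref{prop:list}.
Then
\[
\Psi(f^*)-\Gamma\le\log Z\le\Psi(f^*)+\Gamma\log n,
\qquad
\KL{\nu_{f^*}}{\mu}\le\Gamma\log n .
\]
\end{theorem}

\begin{proof}
For every $f\in\cF$ we have
$\log Z=\E_{\nu_f}H-\KL{\nu_f}\pi+\KL{\nu_f}\mu$. The chain case
of~\eqref{eq:energy} gives
\[
|\log Z-\Psi(f)-\KL{\nu_f}\mu|\le\Gamma .
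\]
This proves the lower bound on $\log Z$. It also shows that the bound on the
divergence follows from the upper bound on $\log Z$, which we now prove.

\emph{Step 1: a random entry of the list.} Work in the posterior case and put
$\beta=\sqrt{1+\log|\cL|}$. Given $X=x$, choose $\lambda\in\cL$ with probability
\[
Q_\lambda(x)\propto\exp(-\beta\|\lambda-f^x\|).
\]
Let $\rho=\|\lambda-f^X\|$. Given $X$, the probability that
$\rho\ge\dist(f^X,\cL)+a$ is at most $|\cL|e^{-\beta a}$.
Proposition~\ref{prop:list} and~\eqref{eq:fixed} then give
\begin{equation}\label{eq:rho}
\E\rho^2\le2\,\E\dist(f^X,\cL)^2+C\beta^2\le\Gamma\beta^2 .
\end{equation}

\emph{Step 2: the chosen entry is nearly orthogonal to $\xi$.} We show that
\begin{equation}\label{eq:orth}
|\E\ip{\lambda}{\xi(X)}|\le\Gamma\beta^2 .
\end{equation}
The expectation equals $\sum_s\E\ip{\xi_s(X)}{U_s(X)}$ with
$U_s(x)=\sum_\lambda Q_\lambda(x)\lambda_s$. Put
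$a_s(x)=\sum_\lambda Q_\lambda(x)|\lambda_s-f_s^x|$. Then $|U_s|\le\Gamma+a_s$,
and
\[
\sum_sw_s\,\E a_s(X)\le\sqrt\kappa\,\E\rho\le\Gamma\beta .
\]
Let $x,x'$ agree outside $I_\ell(s)$, and write $Q=Q(x)$ and $Q'=Q(x')$.
By~\eqref{eq:local}, $|\log Q_\lambda-\log Q'_\lambda|\le\Gamma\beta\ell^2w_s$.
Hence $(Q_\lambda-Q'_\lambda)_+\le\Gamma\beta\ell^2w_sQ_\lambda$, and the same
holds with $Q$ and $Q'$ exchanged. With
$\tau=\sum_\lambda(Q_\lambda-Q'_\lambda)_+\le1$,
\begin{align*}
U_s(x)-U_s(x')={}&\sum_\lambda(Q_\lambda-Q'_\lambda)_+(\lambda_s-f_s^x)
-\sum_\lambda(Q'_\lambda-Q_\lambda)_+(\lambda_s-f_s^{x'})\\
&+\tau\,(f_s^x-f_s^{x'}).
\end{align*}
Since $X^{s,\ell}$ has the law of $X$, it follows that
\[
\E|U_s(X)-U_s(X^{s,\ell})|\le\Gamma\ell^2\bigl(\beta w_s\,\E a_s(X)+w_s^2\bigr).
\]
Lemma~\ref{lem:stein}, summed over $s$, gives~\eqref{eq:orth}.

\emph{Step 3: the entropy.} Let $\bar\nu$ be the uniform mixture of the chains
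in the list. We have $\KL\mu{\bar\nu}\ge0$ and $\bar\nu\ge\nu_\lambda/|\cL|$ for
every $\lambda$. Therefore
\begin{align*}
\KL\mu\pi&\ge\E\bigl[\ip\lambda{\delta(X)}-\Lambda(\lambda)\bigr]-\log|\cL|\\
&=\E\ip\lambda{\xi(X)}+\E\KL{\nu_{f^X}}\pi-\E\KL{\nu_{f^X}}{\nu_\lambda}-\log|\cL|\\
&\ge\E\KL{\nu_{f^X}}\pi-\Gamma\beta^2 .
\end{align*}
The last line uses~\eqref{eq:orth}, Lemma~\ref{lem:decay}(c)
and~\eqref{eq:rho}. Now $\log Z=\E H(X)-\KL\mu\pi$, so~\eqref{eq:energy} gives
$\log Z\le\E\Psi(f^X)+\Gamma\beta^2$.

\emph{Step 4: passing to the list.} By the definition of $\Psi$,
\[
\Psi(\lambda)-\Psi(f^x)=\hH(M(\lambda))-\hH(m^x)-\ip{f^x}{M(\lambda)-m^x}
-\KL{\nu_\lambda}{\nu_{f^x}} .
\]
Expand $\hH$ to first order at $m^x$. By Lemmas~\ref{lem:stability}(a)
and~\ref{lem:decay}(c), the right side is at least
$-\Gamma(\|\lambda-f^x\|^2+\|f^x-\phi(m^x)\|^2)$. By~\eqref{eq:rho}
and~\eqref{eq:fixed}, we get $\E\Psi(f^X)\le\Psi(f^*)+\Gamma\beta^2$. Finally,
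$\beta^2\le\Gamma\log n$.
\end{proof}

\subsection{Kernel Level: The Exact Update}

For a prefix $v$ of a sequence in $\Omega$, let $Z(v)$ be the sum of
$\pi(x)e^{H(x)}$ over the sequences $x$ that extend $v$. The next lemma combines
the walk of Sinclair and Jerrum~\cite{sj} with a rare exhaustive correction, as
in~\cite{jvv,glmp}. We include a proof because we need arbitrary real weights.

\begin{lemma}[From Rough Evidence to Exact Samples]\label{lem:sampler}
Suppose that a deterministic routine returns $\hZ(v)\in[Z(v)/R,\,RZ(v)]$ for
every prefix $v$, and is exact on complete sequences. Then $\mu$ can be sampled
exactly with an expected number $\operatorname{poly}(n,q,R)$ of operations and
calls to the routine.
\end{lemma}

\begin{proof}
In the tree of prefixes, with root $\varnothing$, give the edge from $v$ to its
parent the conductance $\hZ(v)$. Let $P$ be the lazy random walk with these
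conductances. Its stationary law $\varpi$ is proportional to the weighted
degree. The values of $Z$ on any one level below $v$ sum to $Z(v)$. So for
$v\ne\varnothing$, the degrees in the subtree of $v$ sum to at most
\begin{equation}\label{eq:subtree}
2nRZ(v)\le2nR^2\hZ(v).
\end{equation}
Likewise, the total degree lies in $[2Z,2nRZ]$. Hence
$\varpi(\varnothing)\ge1/(2nR^2)$, and on the leaves $\varpi=\alpha\mu$ with
$1/(2nR)\le\alpha\le1/2$.

Put $t_0=4n^2R^2$. For a function $\psi$ on the tree, the Cauchy--Schwarz
inequality along paths to the root gives
\[
\operatorname{Var}_\varpi\psi\le
n\sum_{v\ne\varnothing}\varpi(\text{subtree of }v)\,
\bigl(\psi(v)-\psi(\text{parent of }v)\bigr)^2 .
\]
By~\eqref{eq:subtree}, the spectral gap of $P$ is at least $1/t_0$. The mean
time to go from $v$ to its parent is twice the degree sum of its subtree divided
by $\hZ(v)$. So the mean time to reach the root from any vertex is at most
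$t_0$. Conditioning on this hitting time gives, for every leaf $x$,
\[
|P^{2k}(x,\varnothing)-\varpi(\varnothing)|
\le2^{-\lfloor k/(2t_0)\rfloor}+e^{-k/t_0}.
\]
Let $\eta=q^{-n}$, and choose $k=\operatorname{poly}(n,q,R)$ so that the right
side is at most $\eta/(2nR^2)$. By reversibility,
$a(x):=P^{2k}(\varnothing,x)$ lies between $(1-\eta)\varpi(x)$ and
$(1+\eta)\varpi(x)$.

One trial works as follows. With probability $1-\eta$, run the walk for $2k$
steps from the root, and output its endpoint if that is a leaf. With probability
$\eta$, compute all $a(x)$ and $\varpi(x)$ using the whole tree, and output each
leaf $x$ with probability
\[
\frac{1-\eta}{\eta}\bigl((1+\eta)\varpi(x)-a(x)\bigr).
\]
These numbers are nonnegative and sum to at most $2\alpha\le1$. In all remaining
cases the trial has no output. A trial outputs $x$ with probability exactly
$(1-\eta^2)\alpha\mu(x)$. The tree has at most $2q^n$ vertices, so the expected
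cost of a trial is polynomial. Repeat until there is an output. This takes
$O(nR)$ trials on average.
\end{proof}

\begin{theorem}[Exact Bayesian Inversion]\label{thm:main}
There is an absolute constant $c$ with the following property. Fix $L$, $B$, $q$
and a smooth activation $\sigma$. There is a constant $C=C(L,B,q,\sigma)$ such
that, given any $B$-bounded transformer process of depth $L$ and any
observation, the following tasks can be performed, where
$T=n^{C\kappa^{cL}}\operatorname{poly}(d)$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Draw an exact sample from the posterior $\mu$ in expected time $T$. The
resulting update kernel satisfies the Bayes joint law~\eqref{eq:joint}.
\item For $\epsilon\in(0,1)$, estimate the evidence to within a factor
$1\pm\epsilon$, with probability at least $3/4$, in time $T/\epsilon^2$.
\item Compute deterministically, in time $T$, a Markov chain $\nu$ on $\Sigma^n$
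with $\KL\nu\mu\le C\kappa^{cL}\log n$.
\end{enumerate}
If $\bar p=\Omega(n)$, then $T$ is polynomial in $n$ and $d$, and the divergence
in \textup{(c)} is $O(\log n)$. In every case,
$T\le\exp(O((\log n)^{cL+1}))\operatorname{poly}(d)$.
\end{theorem}

\begin{proof}
Part (c) follows from Lemma~\ref{lem:energy}, Proposition~\ref{prop:list} and
Theorem~\ref{thm:variational}.

For a prefix $v=(v_1,\dots,v_k)$, the number $Z(v)$ is $\prod_{t\le k}\pi_t(v_t)$
times the normalizer obtained by replacing $\pi_1,\dots,\pi_k$ with point
masses. Theorem~\ref{thm:variational} holds for every product measure, with the
same energy and the same constants. It therefore estimates every $Z(v)$
deterministically to within a factor $R=n^\Gamma$. On a complete sequence, one
forward pass gives the exact value. Lemma~\ref{lem:sampler} now gives (a).

Part (b) is the usual reduction from counting to sampling~\cite{jvv}. For every
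$x\in\Omega$,
\[
Z=\frac{\pi(x)e^{H(x)}}{\prod_t\mu(x_t\mid x_1,\dots,x_{t-1})} .
\]
Part (a) applies to each conditional law. For $t=1,\dots,n$, draw
$\operatorname{poly}(n,q)/\epsilon^2$ samples of $x_t$ given the earlier
choices, and choose the most frequent value. Its frequency is at least $1/q$. By
Hoeffding's inequality, with probability at least $7/8$ all $n$ frequencies
estimate the corresponding factors with relative error at most $\epsilon/(4n)$.
Stopping the procedure at eight times the bound on its expected time adds at
most $1/8$ to the failure probability.
\end{proof}

\subsection{Activation Level: ReLU Inversion Is NP-Hard}

Both lower bounds are reductions from Max-Cut. In this subsection and the next,
$\Sigma=\{\pm1\}$, and we are given a simple graph with vertex set $[r]$ and
edge set $E\ne\emptyset$. Let $D\in\R^{E\times[r]}$ be an oriented incidence
matrix. We use $|E|\le r^2/2$ and $\|D\|_{\rm op}\le\sqrt r$. For
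$v\in\{\pm1\}^r$, the entry $(Dv)_e$ is $\pm2$ on the $\cut(v)$ edges cut by
$v$, and is zero on the other edges.

In both constructions all attention scores are zero. Each head or MLP writes its
output to unused coordinates of the residual stream, and all weight matrices
have norm at most one. The transformers are therefore $B_0$-bounded for an
absolute constant $B_0$. The logits of $+1$ and $-1$ at position $t$ are
$\zeta_t$ and $0$, for a scalar $\zeta_t$. No labels are observed.

\begin{theorem}[Hardness for ReLU]\label{thm:relu}
Consider $B_0$-bounded one-layer ReLU transformer processes with $p=p'=n/2$.
Suppose that a polynomial-time algorithm samples the posterior of the prompt
given the continuation, to within total variation distance $1/4$. Then Max-Cut
has a randomized polynomial-time algorithm.
\end{theorem}

\begin{proof}
Let $N=128r^3$ and $p=N|E|$. The prompt has the uniform prior. Assign $N$ prompt
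positions to each edge. At a position assigned to $e$, embed the token $a$ as
$a$ times the $e$th basis vector of $\R^E$. Later positions have embedding zero.
Let $Y_e$ be the sum of the tokens assigned to $e$.

At a position $t\ge p$, attention returns $Y/t$. Apply the matrix that stacks
$D^\top$ and $-D^\top$, divided by $\sqrt{2r}$. Then apply ReLU, and then the
all-ones row divided by $\sqrt{2r}$. The result is
\[
\zeta_t=\frac{\|D^\top Y\|_1}{2rt}\le\frac{\|Y\|_1}{rp}.
\]
Adding isolated vertices makes $2r$ a square, so the weights may be taken
rational.

Observe $x_{p+1}=\dots=x_{2p}=+1$. The likelihood, multiplied by $2^p$, is
\[
W=\exp\Bigl(\beta\|D^\top Y\|_1-\sum_{t=p}^{2p-1}\log\cosh\frac{\zeta_t}2\Bigr),
\qquad
\beta=\frac1{4r}\sum_{t=p}^{2p-1}\frac1t\in\Bigl[\frac1{8r},\frac1{4r}\Bigr].
\]
Let $v(x)\in\{\pm1\}^r$ be the sign vector of $D^\top Y$, with zeros counted as
positive. Then $\|D^\top Y\|_1=\ip{Dv(x)}Y$. For each fixed $v$, with
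expectations under the prior,
\[
\E\bigl[W\,\mathbf 1\{v(x)=v\}\bigr]\le\E e^{\beta\ip{Dv}Y}
=\cosh(2\beta)^{N\cut(v)} .
\]

Let $v^*$ be a maximum cut, and let $\E^*$ refer to the prior tilted by
$e^{\beta\ip{Dv^*}Y}$. Under this law the tokens are independent, with means at
most $2\beta$ in absolute value. So $\E^*Y_e^2\le4\beta^2N^2+N$. Using
$\log\cosh(\zeta/2)\le\zeta^2/8$, we get
\[
\E^*\sum_t\log\cosh\frac{\zeta_t}2
\le\frac{|E|^2(4\beta^2N^2+N)}{8r^2p}\le\frac{4\beta^2N+1}{16}.
\]
Since $\|D^\top Y\|_1\ge\ip{Dv^*}Y$, Jensen's inequality gives
\[
\E W\ge\cosh(2\beta)^{N\cut(v^*)}\exp\bigl(-\tfrac14\beta^2N-\tfrac1{16}\bigr).
\]
Now $\log\cosh(2\beta)\ge\beta^2$ and $\beta^2N\ge2r$. The posterior probability
that $v(x)$ is not a maximum cut is therefore at most
$2^r\exp(-3r/2+1/16)$, which tends to zero. For large $r$, an approximate sample
yields a maximum cut with probability at least $2/3$.
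\end{proof}

\subsection{Multilayer Level: The Cost of Causal Depth}

Repeated causal averaging gives early tokens an influence that grows like a
power of $\log n$, with an exponent linear in the depth. This effect is known as
a source of primacy bias~\cite{wu,chowdhury}. We use it to amplify a weak
interaction among a few hidden tokens.

\begin{theorem}[Hardness Grows with Depth]\label{thm:causal}
Let $\sigma$ be GELU or SiLU, and fix $L\ge11$. Consider $B_0$-bounded causal
transformer processes ($p=p'=1$) of depth $L$ and width polylogarithmic in $n$.
Suppose that an algorithm samples the posterior of one contiguous block of
tokens given all the others, to within total variation distance $1/4$, in time
$\exp(O((\log n)^{(L-1)/10}))$. Then Max-Cut on $r$ vertices has a randomized
algorithm with running time $\exp(O(r^{9/10}))$.
\end{theorem}

\begin{proof}
The even function $\psi(z)=\sigma(z)+\sigma(-z)$ equals $z\tanh(z/2)$ for SiLU
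and $z\operatorname{erf}(z/\sqrt2)$ for GELU. In both cases
$z^2/3\le\psi(z)\le z^2$ for $|z|\le1$. Let $r$ be large, and put
\[
j=L-1,\qquad N=r^4,\qquad\lambda=r^{9/j},\qquad n=\lceil2Ne^\lambda\rceil .
\]
The hidden block is $\theta=(x_{N+1},\dots,x_{N+r})$. The first token has the
uniform law, and all tokens outside the block are observed to be $+1$. At
position $N+k$, for $k\in[r]$, embed the token $a$ as $a$ times the $k$th basis
vector of $\R^r$. All other embeddings are zero.

In the first layer, attention returns the average $z_t$ of the embeddings up to
$t$. The MLP computes
\[
S_t=\frac1r\sum_{e\in E}\psi\bigl((Dz_t)_e/r\bigr).
\]
Its first matrix stacks $D/r$ and $-D/r$, and its second is the all-ones row
divided by $r$. Each of the other $j$ layers averages the scalar written by the
layer before it. The logits are $\zeta=P^jS$, where
$P_{ts}=\mathbf 1\{s\le t\}/t$. The width is $O(r^2+L)$.

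We have $S_t=0$ for $t\le N$, and $0\le S_t\le2/(rN^2)$ for all $t$. In
particular $0\le\zeta_t\le1$. For $t>N+r$ we have $z_t=\theta/t$. So
$S=\cut(\theta)\,a+b(\theta)$, where
\[
a_t=\frac{\mathbf 1\{t>N+r\}}{r}\,\psi\Bigl(\frac2{rt}\Bigr),\qquad
0\le b_t(\theta)\le\frac{2}{rN^2}\,\mathbf 1\{N<t\le N+r\}.
\]
For $N+r<t\le2N$, we have $a_t\ge1/(3r^3N^2)$.

The column sums of $P^j$ are
\[
c_s:=\sum_{t<n}(P^j)_{ts}
=\sum_{s\le t_1\le\dots\le t_j<n}\frac1{t_1\cdots t_j}.
\]
For $N<s\le2N$, the sum $\sum_{s\le t<n}1/t$ lies in $[\lambda,2\lambda]$.
Expanding its $j$th power gives $r^9/j!\le c_s\le2^jr^9$.

Let $g(z)=-\log(1+e^{-z})$. Up to a constant, the log-posterior is
$H(\theta)=\sum_{t<n}g(x_{t+1}\zeta_t)$. Since $g(-z)=g(z)-z$ and at most $r$
tokens equal $-1$, it lies between $\sum_{t<n}g(\zeta_t)-r$ and
$\sum_{t<n}g(\zeta_t)$. Also $1/4\le g'\le1/2$ on $[0,1]$. If $\theta^*$ is a
maximum cut and $\theta$ is not, then
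\begin{align*}
H(\theta^*)-H(\theta)
&\ge\frac14\sum_sc_sa_s-\frac12\sum_sc_sb_s(\theta)-r\\
&\ge\frac{r^9(N-r)}{12\,j!\,r^3N^2}-\frac{2^jr^9}{N^2}-r
\ \ge\ \frac{r^2}{13\,j!}
\end{align*}
for large $r$. So a posterior sample is a maximum cut with probability at least
$1-2^r\exp(-r^2/(13\,j!))$, which tends to one.

Finally, $\log n=\Theta(r^{9/j})$. Hence the width is polylogarithmic in $n$,
and the sampler runs in time $\exp(O(r^{9/10}))$. Since $j\ge10$, the same bound
covers writing down the instance.
\end{proof}

The randomized exponential time hypothesis (rETH) says that, for some $a>0$, no
bounded-error algorithm solves 3-SAT on $k$ variables in time $O(2^{ak})$. By
sparsification~\cite{ipz} and the linear-size reduction from 3-SAT to
Max-Cut~\cite{py}, it excludes time $2^{o(r)}$ for Max-Cut on $r$ vertices.
Under this hypothesis, the best exponent of $\log n$ for causal infilling at
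depth $L\ge11$ lies between $(L-1)/10$ and $cL+1$.
Table~\ref{tab:summary} collects the results.

\begin{table}[t]
\centering
\small
\caption{Complexity of posterior sampling for bounded transformers}
\label{tab:summary}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Activation} & \textbf{Mask and evidence} & \textbf{Complexity} & \textbf{Theorem}\\
\midrule
Smooth & Encoder & Polynomial, exact & \ref{thm:main}\\
Smooth & Prefix $\bar p=\Omega(n)$ & Polynomial, exact & \ref{thm:main}\\
Smooth & Causal, any evidence & $\exp((\log n)^{O(L)})$, exact & \ref{thm:main}\\
GELU, SiLU & Causal, one hidden block & $\exp((\log n)^{\Omega(L)})$ under rETH & \ref{thm:causal}\\
ReLU & One layer, $p=n/2$ & NP-hard & \ref{thm:relu}\\
\bottomrule
\end{tabular}
\end{table}

\section{Scope, Assumptions, and Limitations}

\subsection{What Is Proved}

Theorem~\ref{thm:main} obtains the Bayes joint law as a conclusion. It holds for
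all weights within the norm bound, trained or not, and for every observation of
positive probability. The posterior may have several well separated modes, and
the observation may be exponentially unlikely.

\subsection{Explicit Assumptions}

\begin{enumerate}[leftmargin=*,label=\textbf{A\arabic*}.]
\item \textbf{Fixed depth, vocabulary and norm bound.} The exponent of the
polynomial depends on all three. Norms are Euclidean. A fixed smooth network
with rotary or bounded positional encodings meets the assumption at every
length, with a bound $B$ that may depend on its width.
\item \textbf{Global softmax attention with bounded scores.} This excludes hard
attention, sliding windows, and scores or biases that grow with $n$.
\item \textbf{Access to the weights.} The algorithm uses the internal maps and
their derivatives.
\item \textbf{Real arithmetic.} Exactness refers to the model of computation in
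Section~2, and we do not analyse bit complexity. The two reductions have
rational weights. They apply in whichever model the sampler runs, and the
hardness assumption on Max-Cut is to be read in that model.
\end{enumerate}

\subsection{Scope Boundaries}

The exponents are large, so the algorithm is not a practical one. The update
kernel uses many forward and backward passes, and we do not claim that one
forward pass computes it. The lower bounds use growing width, so they say
nothing about a single fixed network run at increasing lengths.

\section{Discussion}

\subsection{Summary of Results}

Smooth attention makes the set of self-consistent Markov chains small enough to
list. The best chain in the list gives the log-evidence up to a logarithmic
error, or a polylogarithmic one under a causal mask, and this suffices for exact
sampling. Each lower bound exploits one place where this argument loses control.
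ReLU responds at first order to many small averages at once, so its gradient is
not Lipschitz. Causal depth magnifies the gradient at early positions by powers
of $\log n$.

\subsection{Relationship to Existing Work}

The kernel formulation and the question of conjugacy come from
Yang~\cite{yang}. Conditioning is known to be hard for unrestricted
autoregressive models~\cite{pachet}, and optimizing a discrete prompt is
NP-hard~\cite{yu}. Our lower bounds hold with weight matrices of norm at most
one and uniform attention, which is what allows a comparison with the upper
bound. Practical methods include twisted sequential Monte Carlo~\cite{zhao} and
amortized inference~\cite{hu}. Rohatgi et al.~\cite{rohatgi} apply the
Sinclair--Jerrum walk to language models, assuming access to an approximate
value function. Theorem~\ref{thm:variational} computes such a function from the
weights. We know of no earlier worst-case polynomial-time posterior sampler for
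deep softmax transformers with positional information.

The analysis builds on the theory of nonlinear large deviations of Chatterjee
and Dembo~\cite{cd}, continued by Eldan~\cite{eldan} and Austin~\cite{austin}.
Comparing a sample with its conditional means through an exchangeable pair is
the method of~\cite{cd}. Step~3 of Theorem~\ref{thm:variational} is a randomized
version of Austin's partition by gradients. These works, and the algorithms of
Jain, Koehler and Risteski~\cite{jkr}, approximate by product measures, and
their general error bounds for dense models are powers of $n$. For a language
model, product measures can lose order $n$ nats, already for a bigram model.
Lemma~\ref{lem:stein} carries the method over to Markov chains. The error becomes
logarithmic because we cover only the nearly self-consistent gradients, at a
radius of order $\Gamma$.

The closest published algorithmic result that we know is that of Koehler, Lee
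and Risteski~\cite{klr}, who sample Ising models with few large eigenvalues.
Their spectral method uses a quadratic energy with a fixed interaction matrix.
Here the relevant subspace changes with the layer and with the candidate state.
The repeated halving in Proposition~\ref{prop:list} is an algorithmic form of
the classical proof that invariant sets of compact maps have finite
dimension~\cite{mp,emz}. The view of attention as a map on measures is surveyed
in~\cite{glpr}, and the small influence of one token under soft attention is due
to Hahn~\cite{hahn}.

\subsection{Open Problems}

\begin{itemize}[leftmargin=*]
\item \textbf{A fixed exponent.} For analytic activations and
$\bar p=\Omega(n)$, can the dependence on $B$ and $L$ be moved from the exponent
of $n$ into a constant factor?
\item \textbf{Shallow causal models.} What is the least depth at which causal
infilling ceases to be polynomial? Under rETH it is at most $11$.
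\item \textbf{Sparse retrieval.} Does Theorem~\ref{thm:main} survive the
addition of a few heads that attend sharply to distant positions?
\end{itemize}

\section{Conclusion}

Every smooth bounded transformer has an explicit update kernel that satisfies
the Bayes joint law exactly. The kernel runs in polynomial time when a constant
fraction of the text is a bidirectional or observed prefix, and in
quasi-polynomial time in general. Under standard hardness assumptions,
smoothness cannot be dropped, and in the causal case the exponent of $\log n$
must grow linearly with the depth.

\end{document}
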